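# Sublinear Time Quantum Algorithms and Lower Bounds for Ulam Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quantum cost of estimating the edit distance $R\ge1$ between two non-repetitive strings of length $d$ (Ulam distance). Classically, a constant approximation takes time $\tilde\Theta(d/R+\sqrt d)$, where the second term is the cost of aligning the strings. We show that whether a quantum algorithm pays a polynomial cost for alignment depends on the approximation factor.

Some $d^{o(1)}$ approximation can be computed in time $d^{o(1)}\sqrt{d/R}$. With quantum random access memory, a constant approximation can be computed in time $d^{o(1)}(\sqrt{d/R}+R^{1/3})$. Up to $d^{o(1)}$ factors, the first bound is optimal for all $R$ and the second for $R\le d^{3/5}$. In contrast, every $2^{o(\sqrt{\log R})}$ approximation requires $R^{1/5-o(1)}$ quantum queries, over an alphabet of polynomial size. This lower bound also holds for edit distance on binary strings.

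## 1 Introduction

The edit distance $\mathrm{ed}(A,B)$ counts the fewest insertions, deletions and substitutions that turn $A$ into $B$. On *non-repetitive* strings, where no symbol occurs twice, it is called the Ulam distance. Andoni and Nguyen [AN10] showed that, for strings of length $d$ at distance $R$, the classical complexity of a constant approximation is $\tilde\Theta(d/R+\sqrt d)$.

The two terms have different origins. The first is the cost of finding a place where the strings differ, and is present already for Hamming distance. The second is the cost of finding which positions of $B$ correspond to which positions of $A$. The proof that it is necessary uses cyclic rotations of blocks, and a quantum algorithm finds a rotation with only $O(\log d)$ queries [EH00]. A general alignment, however, may change its displacement $R$ times and at every scale. So we ask: *does a quantum algorithm have to pay for alignment at all?*

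We show that it does for fine approximations, and essentially does not for coarser ones. An $\alpha$-approximation to $R$ is a number in $[R,\alpha R]$. The strings are given by quantum oracles, and symbols have $O(\log d)$ bits. We write $\Lambda$ for a factor of the form $2^{O(\sqrt{\log d\log\log d})}$, which is $d^{o(1)}$.

**Theorem 1.1. (Upper bound, coarse approximation)** *There is a quantum algorithm that, given non-repetitive $A,B\in\Sigma^d$ with $R=\mathrm{ed}(A,B)\ge1$, with probability at least $2/3$ outputs a $\Lambda$-approximation to $R$ within time $\Lambda\sqrt{d/R}$.*

**Theorem 1.2. (Upper bound, constant approximation)** *For some absolute constant $\alpha$, there is a quantum algorithm that, on the same inputs, with probability at least $2/3$ outputs an $\alpha$-approximation to $R$ using $\Lambda\cdot(\sqrt{d/R}+R^{1/3})$ queries. Its time obeys the same bound, given classical memory that can be read in superposition.*

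**Theorem 1.3. (Lower bound)** *There is an absolute constant $c$ such that the following holds for all $\alpha\ge2$ and integers $2\le R\le d/40$. Suppose a quantum algorithm distinguishes $\mathrm{ed}(A,B)\le R/\alpha$ from $R\le\mathrm{ed}(A,B)\le40R$ with probability $2/3$, for non-repetitive strings of length $d$ over an alphabet of size $2000d^2$. Then its number of queries is*
$$\Omega\Big(\sqrt{d/R}+R^{1/5}(\alpha\log R)^{-c\sqrt{\log R}}\Big).$$
*The same bound holds for arbitrary binary strings.*

Theorem 1.3 applies to approximation algorithms, since one can stop such an algorithm after its time bound for distances in $[R,40R]$. Doing this with Theorem 1.1 locates the approximation factor at which alignment stops being expensive.

**Corollary 1.1.** *Consider distinguishing $\mathrm{ed}(A,B)\le d/\alpha$ from $\mathrm{ed}(A,B)\ge d/50$, for $\alpha>50$ and non-repetitive strings as in Theorem 1.3. If $\alpha=2^{o(\sqrt{\log d})}$, this requires $d^{1/5-o(1)}$ quantum queries. If $\alpha\ge2^{c'\sqrt{\log d\log\log d}}$ for a large enough constant $c'$, it takes quantum time $d^{o(1)}$.*

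Classically there is no such transition: the rotation argument of [BEK+03, AN10] gives a $d^{1/2-o(1)}$ lower bound for every $\alpha=d^{o(1)}$. The speedup in Theorem 1.1 is therefore superpolynomial when $R=\Theta(d)$.

We know of two earlier quantum algorithms for the problem. Le Gall and Seddighin [LS22] compute a $(1+\epsilon)$-approximation in time $\tilde O(\sqrt d)$, which is optimal in the worst case over $R$. Arunachalam, Chen and Gilani [ACG26] quantize the algorithm of [AN10], replacing the $\sqrt d$ term in its query complexity by $d^{2/3}/R^{1/3}$. For constant approximation, Theorem 1.2 improves polynomially on both whenever $R=d^\gamma$ with $0<\gamma<1$. At $R=d^{3/5}$, for example, the classical exponent is $1/2$, the previous quantum exponent is $7/15$, and ours is the optimal $1/5$. We know of no earlier polynomial quantum lower bound for constant approximation when $R=\Theta(d)$, for either Ulam or binary edit distance.

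Our bounds for constant approximation do not match when $R$ is well above $d^{3/5}$. At $R=\Theta(d)$ the exponent lies between $1/5$ and $1/3$, and we leave its value open.

### 1.1 Overview of techniques

Both bounds concern *fingerprints* in the sense of [BCWW01]: quantum states that represent a window of a string and, in our case, barely change when the window is shifted or lightly edited. The obvious candidate is $\sum_i|A[i]\rangle$, but preparing it is the index erasure problem, which is expensive [AMRR11]. A state that holds *several* symbols at known relative positions can forget their common offset cheaply. Forgetting offsets at many scales therefore takes many symbols, and a state with many symbols is destroyed by a low density of edits.

**Lower bound.** We rotate a block by small random amounts at each of $L$ scales, and then resample an $\epsilon$ fraction of its symbols. Shifts with noise, and recursive shifts, were used for classical lower bounds in [AK07] and [AKO10]. The noise suppresses the Fourier coefficients of the algorithm's state that have degree well above $(\log d)/\epsilon$.

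For a coefficient of lower degree $t$, at each scale either one sub-block carries most of the degree, or the degree halves. In the first case the random rotation gains a factor, and the second case occurs only $\log t$ times. We formalize this using degree-lowering operators that nearly commute with queries.

We then hide the correspondence between blocks by one global rotation. With fingerprints ruled out, it is as hard to detect as a collision. This last step is an adversary argument in the Fourier basis, in the spirit of [BR14, BR18, Zha19].

**Upper bound.** Where edits are sparse, fingerprints with many symbols survive. We build them recursively from overlapping sub-windows, as in the embedding of Ostrovsky and Rabani [OR07]. Each level makes a state rotation-invariant using polylogarithmically many copies of it.

Recursive use of invariant superpositions goes back to Friedl et al. [FIMSS14], who treat exact group actions on orthogonal states. We need a version that works for arbitrary real states and is Lipschitz. We get it by combining Fourier frequencies through subset sums, an idea from hidden shift algorithms [Kup05, Reg04]. Such algorithms were applied to pattern matching, with a single shift, in [Kup05, Mon17].

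The fingerprints let us find $A[x]$ in $B$ in time $\Lambda$, for all but $\Lambda R$ positions $x$. Quantum counting then gives Theorem 1.1. For Theorem 1.2 we sample the regions where this lookup fails and examine them by collision finding [BHT98].

## 2 Preliminaries and Notation

Positions start at $0$, and $A[x,x+r)$ is the window of length $r$ starting at $x$. Logarithms are base 2. "W.h.p." means with probability $1-d^{-c}$ for any desired constant $c$.

In Sections 3 and 4 we extend $A$ and $B$ to the right by the same infinite sequence of fresh symbols. We may thus assume that $d$ is a large power of two. For strings $X,Y$ of equal length, let $\Delta(X,Y)$ be their length minus the length of a longest common subsequence (LCS). Put $\Delta=\Delta(A,B)$, so that $\Delta\le R\le2\Delta$.

We fix an LCS of $A$ and $B$, extend it by the padding, and call its positions *matched*. Each string has $\Delta$ unmatched positions, and a matched pair $x,y$ satisfies $|x-y|\le\Delta$.

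**Fact 2.1.** *Fix a common subsequence of $X$ and $Y$. Let position $x$ of $X$ and position $y$ of $Y$ be preceded by equally many matched positions. If $X[x,x+r)$ and $Y[y,y+r)$ contain $e$ and $e'$ unmatched positions, then $\Delta(X[x,x+r),Y[y,y+r))\le\max(e,e')$.*

Indeed, the first $r-\max(e,e')$ matched positions of the two windows are matched to each other.

**Fact 2.2.** *For a finite set $U$ of positions, at most $|U|/\delta$ positions $x$ satisfy $|U\cap[x,x+r)|>\delta r$ for some $r$.*

To see this, cover these positions greedily from the left by disjoint intervals of that kind.

**Fact 2.3. ([BHMT02])** *Let a quantum procedure run in time $T$ and succeed with unknown probability $p$. W.h.p., one can estimate $p$ within $\sqrt p/M+1/M^2$ in time $\tilde O(MT)$, for any $M\ge1$. If $p>0$, then w.h.p. in time $\tilde O(T/\sqrt p)$ one can estimate $p$ within a factor $1\pm0.1$, or draw an output conditioned on success.*

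**Fact 2.4. (Fixed-point amplification, [GSLW19])** *Let $U$ be unitary and $\Pi$ a projector with $\|\Pi U|0\rangle\|\ge1/2$. A fixed circuit with $O(\log(1/\xi))$ uses of $U$, $U^{-1}$, and controlled reflections about $\Pi$ and $|0\rangle$ prepares $\Pi U|0\rangle/\|\Pi U|0\rangle\|$ within Euclidean distance $\xi$.*

## 3 Estimating the Ulam Distance

Let $b=2^{\lceil c_0\sqrt{\log d\log\log d}\rceil}$ for a large constant $c_0$, so that $b^{O(1)}=\Lambda$. Both algorithms rely on the following subroutine, which is constructed in Section 4.

**Lemma 3.1. (Locate)** *There is a quantum procedure* Locate$(x)$ *that runs in time $b^{O(1)}$ and either fails or returns $y$ with $B[y]=A[x]$. All but $5b^3\Delta$ positions $x$ belong to a set of* good *positions, on which it succeeds w.h.p.*

### 3.1 Stable positions

We use a variant of the characterizations of Ulam distance in [ACCL07, GJKK07, AIK09, AN10]. Let $\bar R$ be a power of two with $\Delta\le\bar R\le d$. A position $x<d$ is *$\delta$-stable* if:

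- $A[x]=B[y]$ for some $y$ with $|x-y|\le\bar R$, called the *partner* of $x$; and
- for every power of two $r\le8\bar R$, the windows $A[x,x+r)$ and $B[y,y+r)$ share at least $(1-\delta)r$ symbols.

Let $N_\delta$ be the number of positions $x<d$ that are not $\delta$-stable.

**Lemma 3.2.** *We have $N_{1/6}\ge\Delta$, and $N_\delta\le(1+2/\delta)\Delta$ for every $\delta>0$.*

*Proof.* Suppose $x$ is matched to $y$ and is not $\delta$-stable. By Fact 2.1, some window starting at $x$ in $A$, or at $y$ in $B$, has more than a $\delta$ fraction of unmatched positions. Fact 2.2 gives the upper bound.

For the lower bound we show that the $\frac16$-stable positions form a common subsequence. Suppose two of them, $x<x'$, have partners $y>y'$. Then $(x'-x)+(y-y')\le2\bar R$. By symmetry between the strings, assume $x'-x\ge y-y'$. Let $r$ be the largest power of two not exceeding $x'-x$.

The window $B[y,y+r)$ lies inside $B[y',y'+4r)$. So at most $r/6$ of its symbols are missing from $A[x,x+r)$, and at most $4r/6$ are missing from $A[x',x'+4r)$. Hence some symbol occurs in both of these disjoint windows of $A$, a contradiction. ∎

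> **Procedure** StableTest$(x)$
> 1. Let $y\leftarrow$ Locate$(x)$. Reject if this fails or if $|x-y|>\bar R$.
> 2. For each power of two $r\le8\bar R$, run Locate on $O(\log d)$ random positions of $[x,x+r)$. Reject if more than $1/8$ of these runs do not return a position in $[y,y+r)$.
> 3. Accept, and report $(x,y)$.

*Figure 1: Testing one position, in time $b^{O(1)}$.*

**Lemma 3.3. (StableTest)** *A position that is not $\frac16$-stable is rejected w.h.p. There is a set $E$ with $|E|\le b^4\Delta$ such that every position outside $E$ is accepted w.h.p.*

*Proof.* Locate never returns a wrong position, so the first claim follows from the Chernoff bound.

Put $x$ in $E$ if it is not $\frac1{20}$-stable, or if some interval $[x,x+r)$ contains more than $r/20$ positions that are not good. Lemma 3.2 and Fact 2.2 give $|E|\le41\Delta+100b^3\Delta\le b^4\Delta$. A position outside $E$ is good (take $r=1$), so it passes step 1 w.h.p. Each run in step 2 counts against it with probability at most $1/10+o(1)$, and the Chernoff bound applies again. ∎

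*Proof of Theorem 1.1.* Take $\bar R=d$. By Lemmas 3.2 and 3.3, StableTest rejects a uniformly random $x<d$ with probability between $\Delta/(2d)$ and $2b^4\Delta/d$. Fact 2.3 estimates this probability w.h.p. in time $b^{O(1)}\sqrt{d/\Delta}$. Rescaling the estimate gives an $O(b^4)$-approximation. ∎

### 3.2 Constant approximation

The factor $b^4$ is lost because StableTest rejects many stable positions. We now examine the rejected regions directly, using the sampling method of [BHT98].

**Lemma 3.4.** *Let $I,J$ be intervals with $|J|\le16|I|$, let $\mathcal T$ be a test on pairs of positions, and let $0<\theta<1$. For $x\in I$, let $v(x)$ be the probability that $\mathcal T$ accepts $(x,y)$ if $A[x]=B[y]$ for some $y\in J$, and let $v(x)=0$ otherwise. W.h.p., the mean of $v$ over $I$ can be estimated within $\theta$ in time $\mathrm{poly}(\log d,1/\theta)\,|I|^{1/3}$, plus $\mathrm{poly}(\log d,1/\theta)$ runs of $\mathcal T$.*

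*Proof.* Choose a random subset $S\subseteq I$ of size $s=\min\{|I|,\ \Theta(|I|^{1/3}\theta^{-2}\log d)\}$. W.h.p., the means of $v$ over $S$ and over $I$ differ by at most $\theta/4$. Store the symbols of $A$ at $S$ in a sorted table.

Let $\kappa$ be the fraction of these symbols that occur in $B[J]$. A uniform $y\in J$ hits the table with probability $\kappa s/|J|$. Fact 2.3 with $M=O(|I|^{1/3}/\theta)$ estimates $\kappa$ within $\theta/8$. If the estimate is at most $\theta/4$, output $0$.

Otherwise $\kappa\ge\theta/8$, so a uniformly random hit can be drawn in time $\tilde O(|I|^{1/3}/\sqrt\theta)$. Run $\mathcal T$ on $O(\theta^{-2}\log d)$ hits, and output the accepted fraction times the estimate of $\kappa$. ∎

> **Procedure** FindBlock
> 1. Choose $x<d$ uniformly at random.
> 2. For each dyadic interval $I\ni x$, from $[0,d)$ down to $\{x\}$, run StableTest on $O(\log d)$ independent random positions of $I$. If all runs reject, output $I$ and the most recently reported pair (if any), and stop.
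> 3. If no interval was output, fail.

*Figure 2: Sampling a region in which StableTest rejects.*

*Proof of Theorem 1.2.* First use Theorem 1.1 to choose $\bar R$ with $\Delta\le\bar R\le b^{O(1)}\Delta$. Let $\gamma$ be the probability that FindBlock outputs an interval.

If $x$ is not $\frac16$-stable, then w.h.p. FindBlock outputs an interval, at the latest $\{x\}$. On the other hand, w.h.p. it outputs no interval with $|I\cap E|<|I|/2$. The dyadic intervals with $|I\cap E|\ge|I|/2$ cover at most $2|E|$ positions. Therefore
$$\Delta/(2d)\le\gamma\le3b^4\Delta/d,$$
and w.h.p. an output interval has $|I|\le2b^4\Delta$.

Conditioned on the output being $I$, the position $x$ is uniform in $I$, because the execution up to that point depends on $x$ only through $I$. Let $f_\delta(I)$ be the fraction of $I$ that is not $\delta$-stable. With expectations conditioned on success, we get
$$\gamma d\,\mathbb E f_{1/6}(I)\ge(1-o(1))N_{1/6}\ge(1-o(1))\Delta,\qquad \gamma d\,\mathbb E f_{1/12}(I)\le N_{1/12}\le25\Delta.\tag{1}$$

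Next we find an interval $J$, with $|J|\le16|I|$, that contains the partners of all $\frac16$-stable positions of $I$. If $|I|\ge\bar R$, extend $I$ by $\bar R$ on both sides. Otherwise $I\ne[0,d)$, so FindBlock also outputs a pair $(x',y')$ with $x'$ in the parent of $I$. W.h.p. $x'$ is $\frac16$-stable. Let $x\in I$ be $\frac16$-stable with partner $y$, and let $r=8|I|$. The windows $A[x,x+r)$ and $A[x',x'+r)$ overlap in at least $3r/4$ positions. So $B[y,y+r)$ and $B[y',y'+r)$ share at least $3r/4-r/3>0$ symbols, and $J=(y'-r,y'+r)$ works.

Lemma 3.4 with the test that always accepts estimates the number of symbols shared by two windows. This gives a test $\mathcal T$, of time $\tilde O(\bar R^{1/3})$, on pairs with $A[x]=B[y]$. W.h.p. it accepts if $x$ is $\frac1{12}$-stable and rejects if $x$ is not $\frac16$-stable. Apply Lemma 3.4 again, to $I$, $J$ and $\mathcal T$ with $\theta=b^{-5}$, and subtract the result from $1$. In time $b^{O(1)}\Delta^{1/3}$ we obtain a number between $f_{1/6}(I)-2\theta$ and $f_{1/12}(I)+2\theta$.

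Finally, use Fact 2.3 to estimate $\gamma$ and to draw $O(\theta^{-2}\log d)$ outputs of FindBlock. This takes time $b^{O(1)}\sqrt{d/\Delta}$. Let $\bar f$ be the average of the numbers computed for these outputs. W.h.p.,
$$\mathbb Ef_{1/6}-3\theta\le\bar f\le\mathbb Ef_{1/12}+3\theta.$$
Since $3\theta\gamma d=o(\Delta)$, (1) shows that $d\bar f$ times the estimate of $\gamma$ lies in $[\Delta/2,30\Delta]$. ∎

## 4 Locating a Symbol

In this section we prove Lemma 3.1. Let $m=b^2$ and $k=\log m$, and note that $k$ is even.

### 4.1 Rotation-invariant states

Let $\mathsf{Rot}$ act on a space $\mathbb C^m\otimes\mathcal V$ by $|j\rangle|v\rangle\mapsto|j+1\bmod m\rangle|v\rangle$.

**Lemma 4.1.** *To each real unit vector $\phi\in\mathbb C^m\otimes\mathcal V$ one can assign a real unit vector $F(\phi)\in(\mathbb C^m\otimes\mathcal V)^{\otimes k}$ such that:*

1. *$F(\mathsf{Rot}\,\phi)=F(\phi)$.*
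2. *$\|F(\phi)-F(\phi')\|\le7k^2\|\phi-\phi'\|$.*
3. *If $\phi\in\mathbb C^m\otimes\mathcal V'$ for a subspace $\mathcal V'$, then $F(\phi)\in(\mathbb C^m\otimes\mathcal V')^{\otimes k}$.*
4. *Given a $q$-qubit unitary that prepares $\phi$ with clean workspace, a fixed circuit prepares $F(\phi)$ with clean workspace, within distance $\xi$. It uses that unitary and its inverse $O(k^2\log(1/\xi))$ times, and $\mathrm{poly}(m,q,\log(1/\xi))$ other gates.*

*Proof.* Write $\phi=\sum_{\omega\in\mathbb Z_m}\phi_\omega$, where $\mathsf{Rot}\,\phi_\omega=e^{2\pi i\omega/m}\phi_\omega$. Then $\mu(\omega)=\|\phi_\omega\|^2$ is a distribution on frequencies. It is symmetric, because $\phi_{-\omega}=\overline{\phi_\omega}$.

Consider a $k\times k$ array of frequencies. A *transversal* selects one entry in each row, and is *null* if the selected entries sum to $0$ modulo $m$. Let $Z$ be the number of null transversals. We use the following circuit.

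- Prepare a $k\times k$ array of copies of $\phi$.
- Controlled on their frequencies, prepare in a new register the uniform superposition of null transversals, or a special symbol if $Z=0$. This is done row by row, with the numbers of completions computed by dynamic programming.
- Controlled on the transversal, swap the selected copy in each row into the first column.
- Undo the preparation of $\phi$ on all copies outside the first column.

Call the outcome a success if those copies return to $|0\rangle$ and the new register is in the uniform superposition of all $k^k$ transversals. The latter is a known state, which we reset. Since $Z$ is invariant under permutations within rows, all transversals contribute the same vector. As $\langle\phi,\phi_\omega\rangle=\mu(\omega)$, the successful component is
$$F_0(\phi)=k^{k/2}\sum_{\omega_1+\dots+\omega_k=0}g(\omega_1,\dots,\omega_k)\,\phi_{\omega_1}\otimes\dots\otimes\phi_{\omega_k}.$$
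Here $g$ is the expectation of $Z^{-1/2}$ when the first column is $(\omega_1,\dots,\omega_k)$ and the other entries are independent samples from $\mu$.

We claim that $\|F_0(\phi)\|^2\ge1/e$. Let $\hat\mu(z)=\sum_\omega\mu(\omega)e^{2\pi i\omega z/m}$ and $p_j=\frac1m\sum_z|\hat\mu(z)|^j$, with $p_0=1$. A sum of $j$ samples takes any given value with probability at most $p_j$. Since $\hat\mu$ is real and $k$ is even, a sum of $k$ samples is zero with probability exactly $p_k$. Also $p_k\ge1/m=2^{-k}$, so by Jensen's inequality
$$p_{k-j}\le p_k^{1-j/k}\le2^jp_k.$$
Group the transversals by the number $j$ of entries they take from the first column. For any fixed first column,
$$\mathbb EZ\le\sum_j\binom kj(k-1)^{k-j}2^jp_k=(k+1)^kp_k\le e\,k^kp_k.$$
By convexity, $g^2\ge1/(e\,k^kp_k)$. The terms of $F_0(\phi)$ are orthogonal, and the null first columns have total probability $p_k$. The claim follows.

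Let $F(\phi)=F_0(\phi)/\|F_0(\phi)\|$. It is real because $g$ is unchanged when all frequencies are negated. A rotation preserves $\mu$, and multiplies each term by $e^{2\pi i(\omega_1+\dots+\omega_k)/m}=1$. This gives item 1. Item 3 is clear from the formula, and item 4 follows from Fact 2.4.

For item 2, the circuit shows that $F_0(\phi)=\big(I\otimes\langle\phi|^{\otimes(k^2-k)}\big)W\phi^{\otimes k^2}$ for a contraction $W$ independent of $\phi$. So $F_0$ is $2k^2$-Lipschitz. Normalizing loses a factor of at most $2\sqrt e$. ∎

### 4.2 Fingerprints of windows

For a string $X$ and a position $x$, define $u_0(X,x)=|X[x]\rangle$ and, for $l\ge1$,
$$\phi_l(X,x)=\frac1{\sqrt m}\sum_{j=0}^{m-1}|j\rangle\otimes u_{l-1}(X,x+jb^{l-1}),\qquad u_l(X,x)=F(\phi_l(X,x)).$$
The state $u_l(X,x)$ depends only on $X[x,x+w_l)$, where $w_l=2b^{l+1}$.

Let $L=\lceil\log_bd\rceil$ and $C=600k^4$. If $c_0$ is large enough, then $C^L\le b/200$.

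Apply item 4 of Lemma 4.1 recursively, with $\xi$ a small inverse polynomial in $d$. The circuit does not depend on $x$, so it can be run with $x$ in superposition. Each level multiplies the number of calls, the number of qubits and the error by $(\log d)^{O(1)}$, and adds $b^{O(1)}$ gates and qubits. Hence, for $l\le L$, the state $u_l(X,x)$ is prepared in time $(\log d)^{O(L)}b^{O(1)}=b^{O(1)}$, with inverse polynomial error.

**Lemma 4.2.** *Let $\Delta_l=\Delta(X[x,x+w_l),Y[y,y+w_l))$.*

*(a) If these two windows share no symbol, then $u_l(X,x)\perp u_l(Y,y)$.*

*(b) If $|x-x'|<b^l$, then $\|u_l(X,x)-u_l(X,x')\|^2\le C^l/b$.*

*(c) $\|u_l(X,x)-u_l(Y,y)\|^2\le C^l\,(1/b+\Delta_l/b^{l-1})$.*

*Proof.* We use induction on $l$. All three claims are immediate for $l=0$. Let $l\ge1$ and $\sigma=b^{l-1}$. Part (a) follows from item 3 of Lemma 4.1.

For (b), assume $x'\ge x$ and write $x'=x+i\sigma+r$, with $0\le i<b$ and $0\le r<\sigma$. In each coordinate $j\ge i$, the vectors $\phi_l(X,x)$ and $\mathsf{Rot}^i\phi_l(X,x')$ hold fingerprints of positions $r$ apart. Their squared distance is thus at most $C^{l-1}/b+4i/m\le5C^{l-1}/b$. Items 1 and 2 of Lemma 4.1 give (b).

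For (c), we may assume $\Delta_l<\sigma$, since otherwise the bound exceeds $4$. Fix an LCS of the two windows. For $j<m$ let $x_j=x+j\sigma$, and let $y_j$ be the first position in the window of $Y$ that is preceded by as many matched positions as $x_j$. Then $|y_j-(y+j\sigma)|\le\Delta_l<\sigma$.

The sub-windows of length $w_{l-1}=2b\sigma$ starting at the $x_j$ and $y_j$ lie within the two windows, and each position belongs to at most $2b+2\le3b$ of them. By Fact 2.1,
$$\sum_{j<m}\Delta\big(X[x_j,x_j+w_{l-1}),\,Y[y_j,y_j+w_{l-1})\big)\le6b\Delta_l.$$
Compare $u_{l-1}(X,x_j)$ with $u_{l-1}(Y,y_j)$ by (c), and the latter with $u_{l-1}(Y,y+j\sigma)$ by (b). Averaging over $j$,
$$\|\phi_l(X,x)-\phi_l(Y,y)\|^2\le2C^{l-1}\Big(\frac2b+\frac{6b\Delta_l}{m\,b^{l-2}}\Big)\le12\,C^{l-1}\Big(\frac1b+\frac{\Delta_l}{b^{l-1}}\Big).$$
Item 2 of Lemma 4.1 completes the proof, since $12\cdot49k^4\le C$. ∎

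> **Procedure** Locate$(x)$
> 1. If $x\ge d$, return $x$. Otherwise let $J\leftarrow[0,d)$.
> 2. For $l\leftarrow L-1$ down to $0$:
>    - Take as candidates the first position of $J$ and every $b^l$-th position of $J$ after it.
>    - For each candidate $y'$, estimate $|\langle u_l(A,x),u_l(B,y')\rangle|^2$ within $0.1$, using $O(\log d)$ swap tests.
>    - Choose a candidate $y'$ with estimate at least $1/2$, or fail if there is none. Let $J\leftarrow(y'-w_l,y'+w_l)\cap[0,d)$.
> 3. Return the last chosen $y'$ if $B[y']=A[x]$. Otherwise fail.

*Figure 3: Finding the symbol $A[x]$ in $B$.*

*Proof of Lemma 3.1.* Each level has at most $4b^2$ candidates, so the time is $b^{O(1)}$.

Call $x$ good if it is matched to some $y$ and $\Delta(A[x,x+w_l),B[y,y+w_l))\le b^{l-2}$ for all $l<L$. Since $b^{l-2}=w_l/(2b^3)$, Facts 2.1 and 2.2 show that at most $\Delta+4b^3\Delta$ positions are not good.

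Let $x<d$ be good. Lemma 4.2(c) gives $\|u_l(A,x)-u_l(B,y)\|\le0.1$ at every level. Suppose $y\in J$ when level $l$ begins. Some candidate has $|y'-y|<b^l$, and by (b) its squared inner product exceeds $0.9$. If $|y'-y|\ge w_l$, then $u_l(B,y')\perp u_l(B,y)$ by (a), because $B$ is non-repetitive. The squared inner product of such a candidate is at most $0.01$.

So w.h.p. a candidate is chosen and $y$ remains in $J$. At level $0$, only $y$ itself has a nonzero inner product. ∎

## 5 Lower Bound: Proof of Theorem 1.3

For the first term, divide a fixed string $A$ into $\lfloor d/R\rfloor$ blocks of length $R$ and a remainder. Let $B$ equal $A$, except that at most one block is overwritten by fresh symbols. In the binary case, take $A=0^d$ and overwrite by ones. The distance is $0$ or $R$, and deciding which is unstructured search. This requires $\Omega(\sqrt{d/R})$ queries [BBBV97].

For the second term we may assume that $R$ is large. This section has its own parameters:
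$$\epsilon=\frac{10^{-5}}{\alpha},\quad L=\Big\lfloor\sqrt{\tfrac25\log R}\Big\rfloor,\quad b=2^L,\quad w=b^L,\quad N=\Big\lceil\frac{20R}w\Big\rceil,\quad n=Nw.$$
Thus $R^{2/5}2^{-2L-1}\le w\le R^{2/5}$ and $20R\le n\le40R$. Let $h=\lceil\epsilon b/L\rceil$ and $h_0=\lceil\epsilon N\rceil$. Let $t_0=O(\alpha\log R)$ be the least power of two exceeding $(\ln n+5)/\epsilon$. We may assume $t_0\le b$. Otherwise $t_0^L>w$, and the second term is less than $1$ for large $c$.

We construct strings of length $n$, and append a fixed common suffix to reach length $d$. We take $\Sigma=\mathbb Z_2$ in the binary case. In the non-repetitive case we take $\Sigma=\mathbb Z_{1000n^2}$ and use fresh symbols for the suffix.

### 5.1 The hard distributions

To *scramble* a string of length $b^l$, split it into $b$ sub-blocks, rotate their order cyclically by a uniform $s\in\{0,\dots,h-1\}$, and scramble each sub-block independently. Strings of length $1$ are left alone.

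A *distorted copy* of $S\in\Sigma^w$ is obtained by scrambling $S$ and then resampling each symbol independently with probability $\epsilon$. Let $\nu$ be the distribution of two independent distorted copies $X,Y$ of one uniformly random $S$. Both marginals of $\nu$ are uniform.

Write $A=X_0\cdots X_{N-1}$ and $B=Y_0\cdots Y_{N-1}$, with blocks of length $w$.

- Under the far distribution $\mu_f$, the strings are independent and uniform.
- Under the close distribution $\mu_s$, for $0\le s<h_0$, the pairs $(X_i,Y_{i+s\bmod N})$ are independent samples from $\nu$.

Each of the $L$ levels of scrambling costs at most $2\epsilon w/L$ edits, and resampling costs at most $\epsilon w$ in expectation. The rotation by $s$ blocks costs at most $2\epsilon n$. So under $\mu_s$ the expected distance is at most $8\epsilon n$. By Markov's inequality, the distance exceeds $R/\alpha$ with probability at most $0.004$.

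Under $\mu_f$ the distance is at most $n\le40R$. It is less than $R$ only if there is a common subsequence of length $n-R$. This has probability at most $\binom nR^22^{-(n-R)}=o(1)$, because $R\le n/20$. Over the large alphabet, a symbol repeats within a string with probability at most $0.001$, under any of these distributions.

Hence a correct algorithm answers CLOSE with probability at least $0.66$ under each $\mu_s$, and at most $0.34$ under $\mu_f$.

### 5.2 Operators that nearly commute with queries

For any set of coordinates, let $\mathcal H$ be the space of complex functions of those coordinates, with the inner product of the uniform distribution. Let $\mathcal H^t$ be the span of the Fourier characters of *degree* $t$, meaning those that depend on exactly $t$ coordinates. Thus $\mathcal H^0$ is spanned by the constant function $\mathbf 1$. We set $\mathcal H^t=0$ for $t<0$. A *query operator* $O$ multiplies a function by a character of one coordinate.

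For a linear map $a:\mathcal H\to\mathcal H\otimes\mathcal K$, define its *defect* as
$$\max_O\|aO-(O\otimes I)a\|.$$
Let $\hat a=\begin{pmatrix}0&a^*\\a&0\end{pmatrix}$ and $\hat O=O\oplus(O\otimes I)$. Query operators are closed under adjoints, so if $a$ has defect $\eta$ then $\|[\hat a,\hat O]\|\le\eta$. Differentiating $e^{i\xi\hat a}\hat Oe^{-i\xi\hat a}$ in $\xi$ gives
$$\|[e^{i\xi\hat a},\hat O]\|\le|\xi|\,\eta\qquad\text{for all real }\xi.\tag{2}$$

An *extension* of a map $P:\mathcal H^t\to\mathcal K$ is a map $a:\mathcal H\to\mathcal H\otimes\mathcal K$ such that $a(\mathcal H^j)\subseteq\mathcal H^{j-t}\otimes\mathcal K$ for all $j$, and $af=\mathbf1\otimes Pf$ for $f\in\mathcal H^t$. The next lemma allows us to take tensor products of extensions.

**Lemma 5.1.** *If $\|P\|\le1$ and $P$ has an extension of defect $\eta$, then it has one of norm at most $1.2$ and defect at most $1.2\eta$.*

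*Proof.* Let $\mathrm{sinc}\,x=(\sin x)/x$. The lower left block of $\sin\hat a$ is $a'=\mathrm{sinc}(\sqrt{aa^*})\,a$. It has norm at most $1$ and, by (2), defect at most $\eta$.

The operator $aa^*$ preserves each $\mathcal H^j\otimes\mathcal K$, and acts as $PP^*$ on $\mathcal H^0\otimes\mathcal K$. So $a'$ is an extension of $QP$, where $Q=\mathrm{sinc}\sqrt{PP^*}$. Since $\|Q^{-1}\|\le1/\sin1<1.2$, the map $(I\otimes Q^{-1})a'$ is as required. ∎

For a function $f$ on $\Sigma^{b^l}$, let $(T_lf)(S)$ be the expected value of $f$ on a scrambling of $S$. The operator $T_l$ is a contraction and preserves degree. We have $T_0=I$ and
$$T_{l+1}=\bar U\,T_l^{\otimes b},\qquad\bar U=\frac1h\sum_{s=0}^{h-1}U_s,$$
where $U_s$ permutes the $b$ tensor factors cyclically by $s$ steps.

**Lemma 5.2.** *For $1\le t\le t_0$, the map $T_L:\mathcal H^t\to\mathcal H^t$ has an extension of defect at most $2t_0^{14L}h^{-L/2}$.*

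*Proof.* Let $p_l(t)$ be the least number such that $T_l$ has an extension with at most that defect in every degree $1\le\tau\le t$. Define $r_l(t)$ in the same way for all the operators $T_l^{\otimes j}$ with $1\le j\le b$. Then $p_l(t)\le r_l(t)$, and both are $0$ for $t<1$. In degree $0$ we always use the identity as the extension, which has defect $0$. For a single coordinate, $f\mapsto\mathbf1\otimes(f-\mathbb Ef)$ shows that $p_0(t)\le2$.

Consider a character of degree $\tau\ge1$ on $j$ sub-blocks. Its *median* is the first sub-block $i$ at which the cumulative degree exceeds $\tau/2$. Let $\tau_1,\tau_2,\tau_3$ be its degrees before, in and after sub-block $i$, so that $\tau_1,\tau_3\le\tau/2$. Grouping characters by these data, we write $T_l^{\otimes j}$ in degree $\tau$ as a sum of terms
$$T_l^{\otimes(i-1)}\big|_{\tau_1}\otimes T_l\big|_{\tau_2}\otimes T_l^{\otimes(j-i)}\big|_{\tau_3},$$
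with at most $\tau^2$ terms for each $i$.

Extend the three factors using Lemma 5.1, and take the tensor product. This is an extension of the term. Indeed, any other split of $\tau$ falls short of $\tau_1$, $\tau_2$ or $\tau_3$ in some factor, and so is annihilated. A query operator acts on only one factor. Its commutator with the product is therefore at most $1.2^3<2$ times the defect available for that factor. Summing over the terms gives
$$r_l(t)\le2bt^2\max\{p_l(t),\,r_l(t/2)\}.\tag{3}$$

To extend $T_{l+1}$, take this sum for $j=b$ and apply $I\otimes\bar U$. Fix a query operator in sub-block $x$. There are two kinds of terms.

1. Terms with $i=x$ and $\tau_2>\tau/2$. The commutator has norm at most $2p_l(t)$. Its range lies in $\mathcal H\otimes\mathcal K_x$, where $\mathcal K_x\subseteq\mathcal H^\tau$ is spanned by the characters with more than half their degree in sub-block $x$. The spaces $U_s\mathcal K_x$ for $0\le s<h$ are pairwise orthogonal. So $\bar U$ has norm at most $h^{-1/2}$ on $\mathcal K_x$.
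2. All other terms. Here the query acts on a factor of degree at most $\tau/2$, so the commutator has norm at most $2r_l(t/2)$.

Therefore
$$p_{l+1}(t)\le2t^2h^{-1/2}p_l(t)+2bt^2r_l(t/2).\tag{4}$$

Let $g=4t_0^2h^{-1/2}$ and $D=b^5$. We claim that, whenever $2^i\le t_0$,
$$p_l(2^i)\le2g^lD^{2i}\qquad\text{and}\qquad r_l(2^i)\le2g^lD^{2i+1}.$$
The first bound holds for $l=0$. Given the first bound at level $l$, the second follows from (3) by induction on $i$, because $D\ge2bt_0^2$. Given both, each summand of (4) is at most $g^{l+1}D^{2i}$, because $D\ge b\sqrt h$. This proves the claim.

Finally, $g^L\le t_0^{4L}h^{-L/2}$ and $D^{2\log t_0}=t_0^{10L}$. ∎

Now let $\mathcal H$ be the space of functions of one block, and put
$$\eta=t_0^{16L}h^{-L/2},\qquad\zeta=(1-\epsilon)^{2t_0}\le e^{-10}/n^2.$$
We construct a map from functions of two independent blocks to functions of two correlated blocks.

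**Lemma 5.3.** *There is a linear map $\Gamma:\mathcal H\otimes\mathcal H\to L^2(\nu)$ with $\Gamma(\mathbf1\otimes\mathbf1)=\mathbf1$ and $\|\Gamma\|^2\le1+\zeta$, such that the following holds. For a query operator $O$ on the first block, $\Gamma O-O\Gamma$ has norm at most $\eta$ on $\mathcal H\otimes\mathbf1$. The symmetric statement holds for the second block.*

*Proof.* Let $(Mf)(S)$ be the expected value of $f$ on a distorted copy of $S$. On $\mathcal H^t$ we have $M=(1-\epsilon)^tT_L$.

Stack the extensions of Lemma 5.2 into one map $a=(a_1,\dots,a_{t_0})$. Its defect is at most $\sqrt{t_0}\cdot2t_0^{14L}h^{-L/2}\le\eta$. The operator $a^*a=\sum_ta_t^*a_t$ preserves degree and annihilates $\mathbf1$. For $f\in\mathcal H^t$ with $1\le t\le t_0$, we have $\|af\|\ge\|T_Lf\|\ge\|Mf\|$. For $t>t_0$, we have $\|Mf\|^2\le\zeta\|f\|^2$. Hence
$$M^*M\preceq a^*a+\zeta I\qquad\text{on }\mathbf1^\perp.$$

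Let $G=\exp(-a^*a/2)$. It fixes $\mathbf1$ and preserves $\mathbf1^\perp$. Since $e^{-x}(1+x)\le1$,
$$\|Gf\|^2+\|MGf\|^2\le(1+\zeta)\|f\|^2\qquad\text{for }f\perp\mathbf1.\tag{5}$$
Moreover, $G$ is a diagonal block of $\exp(-\hat a^2/2)=\mathbb E\,e^{i\xi\hat a}$, where $\xi$ is a standard Gaussian. So (2) gives $\|[G,O]\|\le\eta$.

Define $\Gamma(f\otimes\mathbf1)=(Gf)(X)$ and $\Gamma(\mathbf1\otimes f)=(Gf)(Y)$, and let $\Gamma$ vanish on $\mathbf1^\perp\otimes\mathbf1^\perp$. The commutator bound follows because $\nu$ has uniform marginals.

For the norm, let $f,f'\perp\mathbf1$. Since $X$ and $Y$ are independent given $S$,
$$\|(Gf)(X)+(Gf')(Y)\|_\nu^2=\|Gf\|^2+\|Gf'\|^2+2\,\mathrm{Re}\langle MGf,MGf'\rangle.$$
The last term is at most $\|MGf\|^2+\|MGf'\|^2$. By (5), the total is at most $(1+\zeta)(\|f\|^2+\|f'\|^2)$. The function on the left has mean zero, so it is orthogonal to $\Gamma(\mathbf1\otimes\mathbf1)$. ∎

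### 5.3 Indistinguishability

Consider an algorithm making $q$ queries. We use phase queries, which are equivalent to standard ones. A query $\mathcal O$ then applies a query operator selected by the algorithm's query register.

The state after $i$ queries is a vector-valued function of $(A,B)$, of Fourier degree at most $i$. Write $\psi_i$ for this function as an element of $L^2(\mu_f)\otimes\mathcal W$, where $\mathcal W$ is the algorithm's space. Write $\psi_i^s$ for the same function as an element of $L^2(\mu_s)\otimes\mathcal W$. Both are unit vectors.

Let $\Gamma_s:L^2(\mu_f)\to L^2(\mu_s)$ be the tensor product of $N$ copies of $\Gamma$, one for each pair $(X_j,Y_{j+s\bmod N})$. Then $\|\Gamma_s\|\le(1+\zeta)^{N/2}\le1.01$ and $\Gamma_s\psi_0=\psi_0^s$. Since $\Gamma_s$ commutes with every operation on $\mathcal W$,
$$\|\Gamma_s\psi_q-\psi_q^s\|\le\sum_{i<q}\|(\Gamma_s\mathcal O-\mathcal O\Gamma_s)\psi_i\|.$$

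Let $\Pi_s$ project onto those combinations of a character and a query in which the character depends on the block paired, under $s$, with the queried block. By Lemma 5.3, the $i$-th summand is at most $1.01\eta+2.02\|\Pi_s\psi_i\|$.

A character of degree at most $q$ depends on at most $q$ blocks. For a fixed query, it therefore survives $\Pi_s$ for at most $q$ of the $h_0$ values of $s$. Since $\psi_i$ does not depend on $s$, we have $\mathbb E_s\|\Pi_s\psi_i\|^2\le q/h_0$. Hence, for some $s$,
$$\|\Gamma_s\psi_q-\psi_q^s\|\le1.01\,q\eta+2.02\sqrt{q^3/h_0}.\tag{6}$$

Let $\Pi$ be the projector of $\mathcal W$ onto the answer CLOSE. By Section 5.1,
$$\|\Pi\psi_q^s\|\ge\sqrt{0.66},\qquad\|\Pi\Gamma_s\psi_q\|=\|\Gamma_s\Pi\psi_q\|\le1.01\sqrt{0.34}.$$
So the left side of (6) is at least $0.2$, and $q=\Omega(\min\{1/\eta,\ h_0^{1/3}\})$. Finally,
$$\frac1\eta\ge t_0^{-16L}\Big(\frac\epsilon L\Big)^{L/2}\sqrt w\ge R^{1/5}(\alpha\log R)^{-O(\sqrt{\log R})},\qquad h_0^{1/3}\ge\epsilon^{1/3}R^{1/5}.$$
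This proves Theorem 1.3. ∎
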